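# Conditional independence inference for four quantum systems is classical

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the conditional independence implication problem for four finite-dimensional quantum systems. First, we prove that the conditional Ingleton inequalities with conditional independence premises, including the 1997 inequality of Zhang and Yeung, hold for the von Neumann entropy. It follows that states of four systems have exactly the same conditional independence structures as four discrete random variables. Then, we show that positive definite states of four systems have exactly the structures of strictly positive distributions. Finally, an example shows that neither classification extends to five systems.

**Mathematics Subject Classifications:** 81P45, 94A17, 60A99

**Key Words and Phrases:** Conditional independence inference, von Neumann entropy, Ingleton inequality

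## 1. Introduction

A *conditional independence* (CI) implication asserts that some CI statements force another one. Its validity depends on the class of models in which the statements are read. This paper compares discrete distributions with states of finite-dimensional quantum systems.

Two linear-algebraic tools are available for distributions. The method of imsets (Studený [21]) uses only submodularity of entropy, so it also applies to states (Lieb and Ruskai [16]). Tanaka et al. [26] combined imsets with the factorization of densities and reached further implications, such as

$$a\perp\!\!\!\perp b\,|\,cd,\quad c\perp\!\!\!\perp d\,|\,a,\quad c\perp\!\!\!\perp d\,|\,b,\quad c\perp\!\!\!\perp d\,|\,\emptyset\quad\Rightarrow\quad c\perp\!\!\!\perp d\,|\,ab. \tag{1}$$

Their argument does not carry over to states, where the factorization criterion requires commuting factors.

The classical implication problem is undecidable in general (Li [14]), but it was solved for four variables by Matúš and Studený [19, 20]. Studený [22] derived the solution from conditional Ingleton inequalities. These include the first conditional non-Shannon inequality, due to Zhang and Yeung [27], and Boege [1] proved that their list is complete.

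Less is known for states. They obey the semi-graphoid rules (Leifer and Poulin [13]), and positive definite states obey intersection (Lauritzen and Zwiernik [12]). Constrained inequalities beyond submodularity were obtained under a double Markov condition (Linden and Winter [17], Cadney et al. [5], Majenz [18]). Cadney et al. asked whether every balanced classical entropy inequality holds for states. Sun [23] and Fanizza [6] recently refuted this with five systems.

We prove that on at most four finite-dimensional systems quantum and classical CI structures coincide. This holds in both frameworks of [26]: arbitrary states match arbitrary distributions, and positive definite states match strictly positive distributions. The main analytic step is a quantum version of the inequality of [27]. Its classical proof takes conditionally independent copies, which need not exist for states. We use recovery channels on tensor powers and a trace inequality instead.

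Section 2 collects the tools. Section 3 proves the inequalities and treats general states. Section 4 treats positive definite states. Section 5 shows that the number four cannot be increased.

## 2. Preliminaries

Throughout, $N$ is a finite set and $AB$ denotes the union of disjoint sets $A,B\subseteq N$.

### 2.1. States and conditional independence

Each $i\in N$ has a finite-dimensional complex Hilbert space $\mathcal H_i$, and $\mathcal H_A=\bigotimes_{i\in A}\mathcal H_i$. A *state* $\rho$ is a positive semidefinite operator of trace one on $\mathcal H_N$. Its marginal $\rho_A$ is the partial trace over $N\setminus A$. Operators on $\mathcal H_A$ are extended by the identity when needed. We restrict $\mathcal H_i$ to the support of $\rho_i$, so each $\rho_i$ is invertible. Distributions always have finite sample spaces and are identified with diagonal states.

Put $S(A)=-\operatorname{Tr}\rho_A\log\rho_A$ and

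$$I(A,B|C)=S(AC)+S(BC)-S(ABC)-S(C).$$

We omit $C$ when it is empty. This quantity is non-negative [16]. It does not increase when a *channel*, that is, a completely positive trace-preserving map, is applied to $A$ or to $B$. The relative entropy $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$ does not increase under channels either. We call both facts *data processing*.

**Definition 1.** *The statement $A\perp\!\!\!\perp B\,|\,C$ holds for $\rho$ if $I(A,B|C)=0$. The CI structure $\mathcal M(\rho)$ is the set of statements that hold for $\rho$.*

Being a semi-graphoid, $\mathcal M(\rho)$ is determined by its *elementary* statements $i\perp\!\!\!\perp j\,|\,K$, and we identify it with the set of these. We abbreviate such a statement to $(ij|K)$. It is a statement *on the pair* $ij$, its *scope* is $ijK$, and it is *saturated* if its scope is $N$.

If $\rho$ is positive definite, then $\mathcal M(\rho)$ also satisfies intersection [12, Proposition 2.5], so it is a graphoid. In any graphoid,

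$$\text{given }(ij|kK):\qquad (ik|jK)\iff(ik|K)\iff i\perp\!\!\!\perp jk\,|\,K. \tag{2}$$

The *product* of several distributions over $N$ is obtained by taking independent random vectors and grouping their $i$-th components into one variable. Its CI structure is the intersection of their structures. It is strictly positive if they all are.

In formulas for densities, a letter such as $a$ stands for a value $\pm1$ of that variable, and $(a_1,a_2)$ for a pair of such values. Variables that are not displayed are uniform and independent of the rest. Normalizing constants are omitted, and $t=1/3$. For $|L|\ge2$, the *parity distribution* $\pi_L$ has density $1+t\prod_{i\in L}i$. It violates $(ij|K)$ exactly when $ij\subseteq L\subseteq ijK$.

### 2.2. Factorization of states

**Lemma 1** (Hayden et al. [9], Koashi and Imoto [11]). *Let $\rho_{AC}$ be a state with $\rho_C$ invertible. There is a decomposition $\mathcal H_C=\bigoplus_m L_m\otimes R_m$, depending only on $\rho_{AC}$, such that an extension $\rho_{ABC}$ satisfies $A\perp\!\!\!\perp B\,|\,C$ if and only if*

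$$\rho_{ABC}=\bigoplus_m q_m\,\alpha^m\otimes\beta^m \tag{3}$$

*with probabilities $q_m$, states $\alpha^m$ on $\mathcal H_A\otimes L_m$ and states $\beta^m$ on $R_m\otimes\mathcal H_B$.*

The decomposition constructed in [9] is the Koashi–Imoto decomposition of the states of $C$ obtained by measuring $A$. This is why it does not depend on $B$. From (3) we get the *product formula*

$$\rho_{ABC}=\rho_{AC}\,\rho_C^{-1}\rho_{BC}. \tag{4}$$

For positive definite states we also get the *factorization criterion*: $A\perp\!\!\!\perp B\,|\,C$ holds if and only if $\rho_{ABC}=FG$ for commuting positive definite operators $F$ on $AC$ and $G$ on $BC$. Necessity follows from (3). Conversely, the marginals

$$\rho_{AC}=F\operatorname{Tr}_BG,\qquad \rho_{BC}=(\operatorname{Tr}_AF)G,\qquad \rho_C=(\operatorname{Tr}_AF)(\operatorname{Tr}_BG)$$

are products of commuting factors. Hence $\log\rho_{ABC}+\log\rho_C=\log\rho_{AC}+\log\rho_{BC}$, which gives $I(A,B|C)=0$.

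**Lemma 2** (Linden and Winter [17]; see also [5, Section III]). *If $(ij|k)$ and $(ik|j)$ hold, then $\rho_{ijk}=\sum_m q_m\,\tau^m_i\otimes\omega^m_{jk}$ for some states $\tau^m,\omega^m$. The marginals $\omega_j^m$ have mutually orthogonal supports, and so do the marginals $\omega_k^m$.*

### 2.3. Two analytic tools

The first tool strengthens the recovery theorem of Fawzi and Renner [7].

**Lemma 3** (Brandão et al. [2]; see also [25]). *For every state $\rho_{abc}$ there are channels $\mathcal R_n$ from $\mathcal H_c^{\otimes n}$ to $\mathcal H_{bc}^{\otimes n}$ such that*

$$\limsup_{n\to\infty}\frac1n D\big(\rho_{abc}^{\otimes n}\,\big\|\,\mathcal R_n(\rho_{ac}^{\otimes n})\big)\le I(a,b|c).$$

The second is the triple matrix inequality of Lieb [15], in the form given by Sutter et al. [24].

**Lemma 4.** *For positive definite $\xi,\eta,\sigma$, and with $z=(1+\mathrm iy)/2$,*

$$\operatorname{Tr}\exp(\log\xi+\log\eta-\log\sigma)\le\int_{\mathbb R}\operatorname{Tr}\big(\xi\,\sigma^{-z}\eta\,\sigma^{z-1}\big)\,\frac{\pi\,dy}{2\cosh(\pi y)+2}.$$

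*The measure on the right has total mass one.*

### 2.4. The Ingleton expression

Until Section 5, let $N=\{a,b,c,d\}$. The *Ingleton expression* $\Box$ has five well-known forms [20, 22], whose equality is checked by expanding them into entropies:

$$\Box=I(a,b|c)+I(a,b|d)+I(c,d)-I(a,b), \tag{5a}$$
$$\Box=I(a,b|d)+I(a,c|b)+I(c,d)-I(a,c), \tag{5b}$$
$$\Box=I(a,b|d)+I(a,c|b)+I(c,d|a)-I(a,c|d), \tag{5c}$$
$$\Box=I(a,b|cd)+I(c,d|a)+I(c,d|b)-I(c,d|ab), \tag{5d}$$
$$\Box=I(a,b|cd)+I(c,d|a)+I(a,c|b)-I(a,c|bd). \tag{5e}$$

It is invariant under the *symmetries* generated by $a\leftrightarrow b$ and $c\leftrightarrow d$. The subtracted terms and their symmetric images account for 14 of the 24 elementary statements. The other ten form the set

$$\mathcal T=\{(ab|cd),(ab|c),(ab|d),(cd|\emptyset),(cd|a),(cd|b),(ac|b),(ad|b),(bc|a),(bd|a)\}.$$

Consequently,

$$\Box<0\quad\Longrightarrow\quad\mathcal M(\rho)\subseteq\mathcal T. \tag{6}$$

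## 3. The case of a general state

The key observation concerns two attempts to produce $b$, one from $c$ and one from $d$. If $c$ and $d$ are independent both marginally and given $a$, the two errors add up to at least $I(a,b)$.

**Lemma 5.** *Let $\rho$ satisfy $(cd|\emptyset)$ and $(cd|a)$. For all channels $\Phi$ from $c$ to $b$ and $\Psi$ from $d$ to $b$,*

$$D\big(\rho_{ab}\,\|\,\Phi(\rho_{ac})\big)+D\big(\rho_{ab}\,\|\,\Psi(\rho_{ad})\big)\ge I(a,b).$$

*Proof.* Put $\xi=\Phi(\rho_{ac})$, $\eta=\Psi(\rho_{ad})$ and $\tau=\Phi(\rho_c)$. Mix each channel, with weight $\varepsilon$, with the channel whose output is always maximally mixed. This makes $\xi,\eta,\tau$ invertible and raises each relative entropy by at most $-\log(1-\varepsilon)$. So we may assume that they are invertible.

Let $\sigma=\rho_a\otimes\tau$. Then $D(\rho_{ab}\|\sigma)=I(a,b)+D(\rho_b\|\tau)\ge I(a,b)$. The Gibbs variational principle gives

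$$D(\rho_{ab}\|\xi)+D(\rho_{ab}\|\eta)-D(\rho_{ab}\|\sigma)\ge-\log\operatorname{Tr}\exp(\log\xi+\log\eta-\log\sigma).$$

By Lemma 4, it is enough to prove that $\operatorname{Tr}(\xi\sigma^{-z}\eta\sigma^{z-1})=1$ for every complex $z$.

Apply Lemma 1 to $(cd|a)$, with $\alpha^m$ on $\mathcal H_c\otimes L_m$ and $\beta^m$ on $R_m\otimes\mathcal H_d$. Then

$$\xi=\bigoplus_m q_m\,\Phi(\alpha^m)\otimes\beta^m_R,\qquad \eta=\bigoplus_m q_m\,\alpha^m_L\otimes\Psi(\beta^m),\qquad \rho_a=\bigoplus_m q_m\,\alpha^m_L\otimes\beta^m_R .$$

Consider block $m$ of the trace. The three powers of $\alpha^m_L$ commute with $\Psi(\beta^m)$, and their exponents $-z,\,1,\,z-1$ sum to zero, so they cancel. The powers of $\beta_R^m$ commute with $\Phi(\alpha^m)$ and cancel by cyclicity. The powers of $q_m$ multiply to $q_m$. Tracing out $L_m$ and $R_m$ leaves

$$\operatorname{Tr}(\xi\sigma^{-z}\eta\sigma^{z-1})=\sum_m q_m\operatorname{Tr}\big(\Phi(\alpha^m_c)\,\tau^{-z}\,\Psi(\beta^m_d)\,\tau^{z-1}\big).$$

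The last trace is bilinear in $(\alpha_c^m,\beta_d^m)$. Hence the sum depends only on

$$\sum_m q_m\,\alpha^m_c\otimes\beta^m_d=\rho_{cd}=\rho_c\otimes\rho_d .$$

It therefore equals $\operatorname{Tr}(\tau\,\tau^{-z}\Psi(\rho_d)\tau^{z-1})=\operatorname{Tr}\Psi(\rho_d)=1$. ∎

**Theorem 1.** *A state of four finite-dimensional systems satisfies $\Box\ge0$ under each of the following conditions:*

- **(I1)** *$(cd|\emptyset)$ and $(cd|a)$;*
- **(I2)** *$(cd|a)$ and $(bd|a)$;*
- **(I3)** *$(ac|b)$ and $(ad|b)$;*
- **(I4)** *$(ac|b)$ and $(bc|a)$;*
- **(I5)** *$(ac|b)$ and $(ab|c)$.*

*Proof.* Assume (I1). It also holds for $\rho^{\otimes n}$. Let $\Phi_n$ be the channel of Lemma 3 followed by the trace over the copies of $c$. Define $\Psi_n$ in the same way from $\rho_{abd}$. Apply Lemma 5 to $\rho^{\otimes n},\Phi_n,\Psi_n$ and divide by $n$. Data processing and Lemma 3 give, as $n\to\infty$,

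$$I(a,b)\le I(a,b|c)+I(a,b|d).$$

By (5a), this is $\Box\ge0$.

For the next two conditions, suppose that $(ij|k)$ and $(il|k)$ hold, where $N=ijkl$. Take the decomposition of $\mathcal H_k$ that Lemma 1 assigns to $\rho_{ik}$, with block projections $P_m$. It serves for both statements, with the same $\alpha^m$. Define the state

$$\sigma=\bigoplus_m\alpha^m\otimes\operatorname{Tr}_{L_m}(P_m\rho_{jkl}P_m).$$

It satisfies $i\perp\!\!\!\perp jl\,|\,k$, and $\sigma_{ijk}=\rho_{ijk}$, $\sigma_{ikl}=\rho_{ikl}$. Moreover, $\sigma_{jkl}$ arises from $\rho_{jkl}$ by a channel on $k$. In particular, $\sigma_{jl}=\rho_{jl}$.

Under (I2), take $i=d$ and $k=a$. In passing from $\rho$ to $\sigma$, the first term of (5a) does not increase and the others do not change. Since $\sigma$ satisfies $(bd|ac)\notin\mathcal T$, we get $\Box(\rho)\ge\Box(\sigma)\ge0$ by (6).

Under (I3), take $i=a$ and $k=b$. No term of (5a) changes, and $\sigma$ satisfies $(ac|bd)\notin\mathcal T$. Again $\Box(\rho)\ge0$.

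Under (I4), Lemma 2 gives a classical label $m$ that can be measured on $a$ and on $b$ with equal outcomes. Data processing on both systems gives $S(md)-S(d)\le I(a,b|d)$. Since $m$ is classical, $S(mcd)\ge S(cd)$. Hence

$$I(a,c)=I(m,c)\le I(c,d)+I(m,c|d)\le I(c,d)+I(a,b|d).$$

Under (I5), the label can be measured on $b$ and on $c$, and

$$I(a,c)=I(a,m)\le I(m,d)+I(a,m|d)\le I(c,d)+I(a,b|d).$$

In both cases (5b) gives $\Box\ge0$. ∎

**Example 1.** The antecedents of (1) contain (I1), and by (5d) they give $\Box=-I(c,d|ab)$. Thus (1) holds for all finite-dimensional states.

### 3.1. The classification

**Lemma 6.** *If $\Box<0$, then up to symmetry $\mathcal M(\rho)$ is contained in one of the sets*

$$\begin{aligned}
\mathcal M_1&=\{(ab|cd),(ab|c),(ab|d),(cd|\emptyset)\},\\
\mathcal M_2&=\{(ab|cd),(ab|c),(ab|d),(cd|a),(cd|b)\},\\
\mathcal M_3&=\{(ab|cd),(ac|b),(ab|d),(cd|\emptyset)\},\\
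\mathcal M_4&=\{(ab|cd),(ac|b),(ab|d),(cd|a)\},\\
\mathcal M_5&=\{(ab|cd),(ac|b),(bd|a),(cd|\emptyset)\}.
\end{aligned}$$

*Proof.* By (6) and Theorem 1, $\mathcal M(\rho)$ is a subset of $\mathcal T$ containing no symmetric image of a pair (I1)–(I5). If it contains none of the last four members of $\mathcal T$, then (I1) places it in $\mathcal M_1$ or $\mathcal M_2$.

Otherwise we may assume that it contains $(ac|b)$. Then (I2)–(I5) exclude $(cd|b)$, $(ad|b)$, $(bc|a)$ and $(ab|c)$. If $(bd|a)$ is present, then (I2) and (I5) also exclude $(cd|a)$ and $(ab|d)$, which leaves $\mathcal M_5$. If not, (I1) leaves $\mathcal M_3$ or $\mathcal M_4$. ∎

**Theorem 2.** *For $|N|\le4$, the CI structures of finite-dimensional states over $N$ are exactly the CI structures of discrete distributions over $N$.*

*Proof.* Every distribution is a state. For the converse we may add trivial systems and assume $|N|=4$. We follow the scheme of the classical classification [19, 20, 22].

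Suppose first that $\Box\ge0$ for every ordering of the systems. For large $\kappa$, the function $h(A)=S(A)+\kappa|A|$ is a polymatroid with the same values of $I$ and $\Box$. A polymatroid on four elements that satisfies all Ingleton inequalities is a non-negative combination of entropy functions of distributions [8, 20]. The product of those with positive coefficients has the structure $\mathcal M(\rho)$.

Otherwise, by Lemma 6, it suffices to realize every subset of every $\mathcal M_r$. For each member of $\mathcal T$ there is a distribution that violates it and satisfies the other nine. Up to symmetry, take

- $\pi_{abcd}$ for $(ab|cd)$, $\pi_{acd}$ for $(cd|a)$ and $\pi_{ac}$ for $(ac|b)$;
- a fair bit shared by $a,b,d$, with $c$ constant, for $(ab|c)$;
- a fair bit shared by all four variables for $(cd|\emptyset)$.

By taking products, it remains to satisfy $\mathcal M_r$ while violating all 14 statements outside $\mathcal T$. By (6), a distribution satisfying $\mathcal M_r$ with $\Box<0$ will do. In the first four constructions the variables take the values 0 and 1.

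For $\mathcal M_1$, let $c,d$ be independent fair bits, $a=\min(c,d)$ and $b=\max(c,d)$. Then $(ab|\emptyset)$ fails, so $\Box<0$ by (5a).

For $\mathcal M_2$, give the configurations $0000,\,1000,\,0001,\,0010,\,0011,\,0111$ of $(a,b,c,d)$ the weights $1,3,2,2,1,3$. Then $(cd|ab)$ fails, and (5d) applies.

For $\mathcal M_3$ and $\mathcal M_4$, let $(a,b,d)$ be uniform on $000,\,010,\,001,\,101$. Given these configurations, let $c=1$ with probabilities $0,\frac34,\frac12,\frac14$ for $\mathcal M_3$, and $0,1,\frac12,\frac14$ for $\mathcal M_4$. Then $(ac|\emptyset)$, respectively $(ac|d)$, fails, and (5b), respectively (5c), applies.

For $\mathcal M_5$, take the product of $\pi_{acd}$, $\pi_{bcd}$, a bit shared by $a,b,c$ and a bit shared by $a,b,d$. Each factor satisfies $\mathcal M_5$, and each statement outside $\mathcal T$ fails in some factor. ∎

### 3.2. Relation to earlier inequalities

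Condition (I4), with the extra premise $(ab|d)$, gives the inequality of Linden and Winter [17]. Versions without that premise appear in [5, 18]. We claim no novelty for this case, and (I5) rests on the same lemma. To our knowledge, the cases (I1)–(I3) are new for states. The case (I1) is the inequality of Zhang and Yeung [27].

**Remark 1.** The list of conditions is complete. We saw that each of $\mathcal M_1,\dots,\mathcal M_4$ is compatible with $\Box<0$, and Boege [1] found such a distribution for $\mathcal M_5$. Hence a set of CI statements forces $\Box\ge0$ for states exactly when it does so for distributions.

**Remark 2.** Kaced and Romashchenko [10] constructed a limit of Shannon entropy functions that satisfies (I1) and has $\Box<0$. This limit obeys every unconditional linear inequality valid for states. Thus no family of such inequalities implies Theorem 1. It also follows that the convex cone generated by the entropy vectors of states of four finite-dimensional systems is not closed.

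## 4. The case of a positive definite state

Strictly positive distributions obey additional rules [26], so Theorem 2 does not settle this case.

**Theorem 3.** *For $|N|\le4$, the CI structures of positive definite finite-dimensional states over $N$ are exactly the CI structures of strictly positive discrete distributions over $N$.*

Again we may assume $|N|=4$, and only one inclusion needs proof. Fix a positive definite $\rho$. Put $\mathcal M=\mathcal M(\rho)$, and let $\mathcal M^\circ$ be the set of its non-saturated elementary statements.

A *witness* for an elementary statement $s\notin\mathcal M$ is a strictly positive distribution that satisfies $\mathcal M$ and violates $s$. It suffices to find a witness for each such $s$ and take the product. We prepare the proof with two lemmas.

### 4.1. Local measurements

An *informationally complete measurement* is a finite family of non-zero positive semidefinite operators that sum to the identity and span all operators. Suppose that $\mathcal H_k$ is decomposed into a direct sum of tensor products. An *adapted measurement* first reads the block, and then applies an informationally complete measurement to each tensor factor separately. Its outcome probabilities determine every block diagonal operator. Adapted measurements on all four systems turn $\rho$ into a strictly positive distribution.

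**Lemma 7.** *There is a strictly positive distribution $\mu$ that satisfies every statement $A\perp\!\!\!\perp B\,|\,C$ of $\rho$ with $|C|\le1$ and has the following property. For every non-saturated $s\notin\mathcal M$, one of the following satisfies $\mathcal M^\circ$ and violates $s$:*

- *the distribution $\mu$;*
- *some $\pi_{ij}$, where $\mathcal M^\circ$ has no statement on the pair $ij$;*
- *$\pi_{ijk}$, where $ijk$ is the scope of $s$ and of no statement in $\mathcal M$.*

*Proof.* For $k\in N$, let $\Gamma_k$ be the graph on $N\setminus k$ with an edge $ij$ whenever $(ij|k)\in\mathcal M$. We decompose $\mathcal H_k$ according to this graph.

If $\Gamma_k$ has no edge, use the trivial decomposition. If it has one or two edges, some vertex $i$ lies on all of them. Use the decomposition that Lemma 1 assigns to $\rho_{ik}$. Every non-trivial statement of $\rho$ conditioned on $k$ then has the form $i\perp\!\!\!\perp B\,|\,k$, so (3) applies to it.

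If $\Gamma_k$ is the triangle $ijl$, start with the decomposition for $\rho_{ik}$. By (4), $\rho_{jkl}=\bigoplus_m q_m\,\alpha_L^m\otimes\gamma^m$ for some states $\gamma^m$. In each $\gamma^m$, the systems $j$ and $l$ are independent given $R_m$, so Lemma 1 splits $R_m$ further. After renumbering, the blocks have three tensor factors, and $\rho_{ik},\rho_{jk},\rho_{kl}$ are marginals of a state

$$\sigma=\bigoplus_m q_m\,\alpha^{m,i}\otimes\alpha^{m,j}\otimes\alpha^{m,l},$$

in which each of $i,j,l$ is coupled to its own factor. By (4), $\rho_{ABk}=\sigma_{ABk}$ whenever $A\perp\!\!\!\perp B\,|\,k$ holds for $\rho$ with $A,B$ non-empty.

Let $\mu$ result from the adapted measurements. If $A\perp\!\!\!\perp B\,|\,k$ holds for $\rho$, then $A$ and $B$ are in a product state given the outcome on $k$. So the statement holds for $\mu$. Unconditional independence is preserved by any local measurements.

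We claim that $\mu$ violates $(ij|\emptyset)$ whenever $(ij|k)\in\mathcal M$ and $(ij|\emptyset)\notin\mathcal M$. If $\Gamma_i$ has no edge, or has an edge at $j$, then $\rho_{ij}$ is block diagonal on $i$. Otherwise $kl$ is an edge of $\Gamma_i$. Then $\rho_{ik}$ is block diagonal on $i$, and hence so is $\rho_{ij}=\operatorname{Tr}_k(\rho_{ik}\rho_k^{-1}\rho_{jk})$. The same holds on $j$. Therefore the measurements detect the non-zero operator $\rho_{ij}-\rho_i\otimes\rho_j$, as claimed.

Now let $s=(ij|\emptyset)$. If $\mathcal M^\circ$ has a statement on the pair $ij$, take $\mu$. Otherwise take $\pi_{ij}$.

Finally, let $s=(ij|k)$. If no statement of $\mathcal M$ has scope $ijk$, take $\pi_{ijk}$. Otherwise, by (2), $s$ is equivalent to $(ij|\emptyset)$ in every graphoid containing $\mathcal M^\circ$, and the previous paragraph applies. ∎

### 4.2. Some inference rules

**Lemma 8.** *Let a positive definite state satisfy $(ab|cd)$ and $(cd|a)$. Then the following rules hold, also with $c$ and $d$ exchanged.*

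- **(R1)** *$(ab|c)$ and $(cd|b)$ imply $(cd|\emptyset)$.*
- **(R2)** *$(ab|c)$ and $(ad|b)$ imply $(ad|\emptyset)$.*
- **(R3)** *$(bc|a)$ and $(cd|\emptyset)$ imply $(bc|\emptyset)$.*
- **(R4)** *Assume $(ab|c)$ or $(bd|a)$. Then $(ab|\emptyset)$ follows from $(ab|d)$, from $(bc|a)$, and from the conjunction of $(bc|\emptyset)$ and $(cd|\emptyset)$.*

*Proof.* Put $F=\rho_{cd}^{-1}\rho_{bcd}$. By (4), $\rho=\rho_{ac}\rho_a^{-1}\rho_{ad}F=\rho_{ad}\rho_a^{-1}\rho_{ac}F$. Taking partial traces gives

$$\operatorname{Tr}_d(\rho_{ad}F)=\rho_a\rho_{ac}^{-1}\rho_{abc},\qquad \operatorname{Tr}_c(\rho_{ac}F)=\rho_a\rho_{ad}^{-1}\rho_{abd}.$$

Hence $G=\operatorname{Tr}_d(\rho_dF)$ and $\Omega=\operatorname{Tr}_{cd}(\rho_{ac}\rho_dF)$ satisfy

$$G=\operatorname{Tr}_a(\rho_a\rho_{ac}^{-1}\rho_{abc}),\qquad \Omega=\operatorname{Tr}_c(\rho_{ac}G)=\operatorname{Tr}_d(\rho_d\rho_a\rho_{ad}^{-1}\rho_{abd}). \tag{7}$$

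Substituting (4) yields the following values.

| Assumption | $G$ | $\Omega$ |
|---|---|---|
| $(ab\vert c)$ | $\rho_c^{-1}\rho_{bc}$ | $\rho_{ab}$ |
| $(bd\vert a)$ | | $\rho_{ab}$ |
| $(ab\vert d)$ | | $\rho_a\rho_b$ |
| $(bc\vert a)$ | $\rho_b$ | $\rho_a\rho_b$ |
| $(cd\vert\emptyset)$ | $\rho_c^{-1}\rho_{bc}$ | |
| $(cd\vert\emptyset)$ and $(bc\vert\emptyset)$ | $\rho_b$ | $\rho_a\rho_b$ |

Comparing rows proves (R3) and (R4).

For (R1), insert $\rho_{bcd}=\rho_{bd}\rho_b^{-1}\rho_{bc}$ into the definition of $G$ and use the first row. For (R2), insert $\rho_{abd}=\rho_{bd}\rho_b^{-1}\rho_{ab}$ into the last formula of (7) and use the first row. After cancelling invertible factors we obtain

$$\operatorname{Tr}_d(\rho_d\,\rho_{id}^{-1}\rho_{bd})=\rho_i^{-1}\rho_b,$$

with $i=c$ for (R1) and $i=a$ for (R2). Trace out $b$, multiply by $\rho_i$ on the left and on the right, and take the trace. For $\sigma=\rho_i\otimes\rho_d$ this gives $\operatorname{Tr}(\sigma\rho_{id}^{-1}\sigma)=1$, that is,

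$$\operatorname{Tr}\big[(\sigma-\rho_{id})\,\rho_{id}^{-1}(\sigma-\rho_{id})\big]=0.$$

Thus $\rho_{id}=\sigma$. ∎

### 4.3. Proof of Theorem 3

We distinguish cases by the saturated statements in $\mathcal M$. If there are none, Lemma 7 and $\pi_{abcd}$ provide all witnesses. If there are at least two, then either two of their pairs intersect (Case 1), or there are exactly two, on disjoint pairs (Case 2). Cases 3–5 treat a single saturated statement.

**Case 1: $(ab|cd),(ac|bd)\in\mathcal M$.** Then $a\perp\!\!\!\perp bc\,|\,d$. In any graphoid containing this statement,

$$(bc|ad)\Leftrightarrow(bc|d),\quad (bd|ac)\Leftrightarrow(bd|c),\quad (cd|ab)\Leftrightarrow(cd|b),\quad (ad|bc)\Leftrightarrow(ad|\emptyset).$$

So we need only treat non-saturated $s$, and a witness need only satisfy $\mathcal M^\circ$ and $a\perp\!\!\!\perp bc\,|\,d$. Since $(ab|d),(ac|d)\in\mathcal M$, the distribution given by Lemma 7 does so unless it is $\pi_{abc}$.

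In that event, $abc$ is the scope of $s$ and of no statement in $\mathcal M$. Then $\mathcal M$ has no statement on the pair $ad$, since any of them would give $a\perp\!\!\!\perp bcd\,|\,\emptyset$. It contains neither $(bd|c)$ nor $(cd|b)$, which would give $(ab|c)$ or $(ac|b)$.

If $(bc|d)\notin\mathcal M$, a witness is $(1+tad)(1+tbcd)$. If $(bc|d)\in\mathcal M$, the roles of $a,b,c$ are symmetric, so $\mathcal M$ has no statement on the pairs $bd$ and $cd$ either. A witness is then

$$(1+tad_1)(1+tbd_2)(1+tcd_1d_2).$$

**Case 2: the saturated statements are exactly $(ab|cd)$ and $(cd|ab)$.** These are the separation statements of a four-cycle. Brown and Poulin [4] proved that a positive definite state obeying the separation statements of a triangle-free graph is a product of commuting positive definite operators on its cliques. Thus $\rho=F_{ac}F_{ad}F_{bc}F_{bd}$ with commuting factors.

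The operators $F_{ac}$ and $F_{ad}$ overlap only in $a$, so their components on $\mathcal H_a$ generate commuting $*$-algebras. As in Bravyi and Vyalyi [3], we get $\mathcal H_a=\bigoplus_m L_m\otimes R_m$, where both operators are block diagonal, $F_{ac}$ acts trivially on $R_m$, and $F_{ad}$ acts trivially on $L_m$. Decompose the other systems likewise.

The adapted measurements give a strictly positive distribution $P$ with density $\varphi_{ac}\varphi_{ad}\varphi_{bc}\varphi_{bd}$. Here $\varphi_{ij}$ is the image of $F_{ij}$ under a tensor product of two injective linear maps, which record the traces against the measurement operators at $i$ and at $j$. In particular, $\varphi_{ij}$ is a product function exactly when $F_{ij}$ is a product operator.

We show that $\mathcal M(P)=\mathcal M$. Both saturated statements of $\mathcal M$ hold for $P$. The unconditional statements agree, because $\rho$ is block diagonal on every system.

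Consider $(cd|a)$. We have $\rho_{acd}=F_{ac}F_{ad}\Theta$ with commuting factors, where $\Theta=\operatorname{Tr}_b(F_{bc}F_{bd})$. If $(cd|a)\in\mathcal M$, then $\log\Theta$ is a sum of operators on $ac$ and on $ad$. Tracing out $a$ shows that $\Theta$ is a product operator. Conversely, if $\Theta$ is a product, the factorization criterion gives $(cd|a)\in\mathcal M$.

Likewise, $P$ satisfies $(cd|a)$ exactly when $\theta=\sum_b\varphi_{bc}\varphi_{bd}$ is a product function. Since $\theta$ is the image of $\Theta$ under the injective maps above, the two conditions agree. The same argument covers $(cd|b)$, $(ab|c)$ and $(ab|d)$.

Up to symmetry, the remaining statements are $(ac|b)$, $(ac|d)$ and $(ac|bd)$. By (2) they are equivalent, both for $\rho$ and for $P$, and they fail for $\rho$. If they held for $P$, then $\varphi_{ac}$, and hence $F_{ac}$, would be a product. The factorization criterion would give $(ac|bd)\in\mathcal M$, a contradiction.

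From now on, $(ab|cd)$ is the only saturated statement in $\mathcal M$. By (2), none of $(ac|d),(ad|c),(bc|d),(bd|c)$ is in $\mathcal M$.

**Case 3: neither $(cd|a)$ nor $(cd|b)$ is in $\mathcal M$.** The distributions $\pi_{acd}$ and $\pi_{bcd}$ supply witnesses for all $s$ whose scope contains $acd$ or $bcd$. For any other $s$, take the density $p$ from Lemma 7. We impose $(ab|cd)$ on it without changing the CI structures of its marginals on $abc$, $abd$ and $cd$.

For all large $n$, a strictly positive density $r(x_a,x_b)$ can be written as

$$r=\frac1n\sum_{h\in\mathbb Z_n}f_h\otimes g_h \tag{8}$$

with strictly positive densities $f_h,g_h$. To see this, fix a small $\varepsilon>0$. Choose a density $w$ with values in $\frac1n\mathbb Z$, so close to the marginal $r_a$ that $\nu=r_a-(1-\varepsilon)w$ is positive. For each value $y$ of $a$, put $f_y=(1-\varepsilon)\delta_y+\nu$.

The matrix $W$ with columns $w(y)f_y$ is close to $\operatorname{diag}(r_a)$ and has row sums $r_a$. Hence the rows $g_y$ of $W^{-1}r$ are strictly positive densities, and $r=\sum_y w(y)f_y\otimes g_y$. Repeating the $y$-th term $nw(y)$ times gives (8).

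Apply (8), with a common $n$, to all the conditional densities $p(\cdot,\cdot\,|\,x_c,x_d)$. Append $u\in\mathbb Z_n$ to the variable $c$ and $v\in\mathbb Z_n$ to $d$, and consider the density

$$n^{-2}\,p(x_c,x_d)\,f_{u+v}(x_a|x_c,x_d)\,g_{u+v}(x_b|x_c,x_d).$$

It is strictly positive and satisfies $(ab|cd)$. Its marginals on $abc$, $abd$ and $cd$ are those of $p$ with independent uniform components appended. So it is a witness.

In the last two cases we may assume $(cd|a)\in\mathcal M$. By (2), neither $(ac|\emptyset)$ nor $(ad|\emptyset)$ is then in $\mathcal M$.

**Case 4: $\mathcal M$ also contains one of $(cd|b),(ac|b),(ad|b)$.** Up to $c\leftrightarrow d$, the set $\mathcal M$ contains

$$\mathcal U_1=\{(ab|cd),(cd|a),(cd|b)\}\quad\text{or}\quad\mathcal U_2=\{(ab|cd),(cd|a),(ac|b)\}.$$

Any positive definite state that satisfies $\mathcal U_1$ and violates $(cd|ab)$ has exactly the structure $\mathcal U_1$. Indeed, $\Box<0$ by (5d), so its structure lies in $\mathcal M_2$ by Lemma 6, and (R1) excludes $(ab|c)$ and $(ab|d)$.

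Similarly, any positive definite state that satisfies $\mathcal U_2$ and violates $(ac|bd)$ has exactly the structure $\mathcal U_2$. Here (5e) places its structure in $\mathcal M_4$, and (R2) excludes $(ab|d)$.

These observations apply to $\rho$. They also apply, respectively, to the strictly positive densities

$$\frac{(1+tac)(1+tad)(1+tbc)(1+tbd)}{1+t^2cd}\qquad\text{and}\qquad\Big(1+\frac{ac}9\Big)\Big(1+\frac{ad}2\Big)\Big(1+\frac{3b(c+2d)}{10}\Big).$$

For the second one, note that its marginal on $abc$ is $(1+ab/3)(1+bc/3)$. Hence one of these densities has the structure $\mathcal M$.

**Case 5: $\mathcal M$ contains none of $(cd|b),(ac|b),(ad|b)$.** Besides $(ab|cd)$ and $(cd|a)$, it can now contain only

$$(cd|\emptyset),\ (ab|\emptyset),\ (ab|c),\ (ab|d),\ (bc|\emptyset),\ (bc|a),\ (bd|\emptyset),\ (bd|a).$$

Every $s$ outside this list has one of $\pi_{ac},\pi_{ad},\pi_{bcd}$ as a witness. For $s=(cd|\emptyset)$, a witness is $(1+tac)(1+tad)$.

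If neither $(ab|d)$ nor $(bd|a)$ is in $\mathcal M$, then $(1+tac)(1+tbcd)$ is a witness for both. If exactly one is in $\mathcal M$, then (2) reduces the other to $(bd|\emptyset)$ or $(ab|\emptyset)$. Up to $c\leftrightarrow d$, only these two unconditional statements remain.

For $\lambda\in\{0,t\}$, let $P_\lambda$ have the density

$$(1+ta_1c_1+ta_2c_2)\,(1+\lambda a_1d_1+ta_2d_2)\,\big(1+tbc_1(c_2d_2-t^2)\big).$$

Its marginal on $bc$ is uniform, and its marginal on $abd$ is $(1+\lambda a_1d_1+ta_2d_2)(1-t^4a_1b)$. So $P_\lambda$ satisfies $(ab|cd)$, $(cd|a)$, $(bc|\emptyset)$ and $(bd|a)$, and it violates $(ab|\emptyset)$. It satisfies $(bd|\emptyset)$ exactly when $\lambda=0$.

Let $s=(bd|\emptyset)$. If $(bd|a)\notin\mathcal M$, take $\pi_{bd}$. Otherwise contraction excludes $(ab|\emptyset)$ from $\mathcal M$, (R3) excludes $(cd|\emptyset)$, and (R4) excludes $(ab|d)$ and $(bc|a)$.

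- If $(bc|\emptyset)\notin\mathcal M$, take $(1+tbc)(1+tac)(1+tad)$.
- If $(bc|\emptyset)\in\mathcal M$, contraction excludes $(ab|c)$, and $P_t$ is a witness.

Let $s=(ab|\emptyset)$. If none of $(ab|c),(ab|d),(bc|a),(bd|a)$ is in $\mathcal M$, take $(1+ta_1c)(1+ta_2d)(1+tbcd)$. Otherwise we may assume that $(ab|c)$ or $(bd|a)$ is in $\mathcal M$. Then (R4) excludes $(ab|d)$ and $(bc|a)$.

- If $(bc|\emptyset)\notin\mathcal M$, take $(1+tbc)(1+tac)$.
- If $(bc|\emptyset)\in\mathcal M$, contraction excludes $(ab|c)$ and (R4) excludes $(cd|\emptyset)$, so $P_0$ is a witness.

Every $s\notin\mathcal M$ now has a witness. ∎

**Corollary 1.** *On at most four finite-dimensional systems, a CI implication holds for all states if and only if it holds for all discrete distributions. It holds for all positive definite states if and only if it holds for all strictly positive distributions.*

In particular, in this range Theorem 2 of Tanaka et al. [26] is valid for all states, and their Theorem 1 is valid for positive definite states.

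## 5. An example with five systems

Add a fifth variable $e$ to every conditioning set in (1). The resulting implication holds for all distributions, since (1) can be applied for each value of $e$. We show that it fails for a positive definite state. The example serves only to mark the limit of Theorems 2 and 3. It is modelled on the five-qubit network of Brown and Poulin [4]. For the failure of classical entropy inequalities under quantum conditioning, see [6, 23].

Let $a,b,c,d$ be classical signs. Let $e$ consist of two qubits with Pauli operators $X_1,Z_1,X_2,Z_2$, and put

$$U_\pm=\tfrac12(X_1\pm X_2),\qquad V_\pm=\tfrac12(Z_2\pm Z_1),$$

$$\rho\ \propto\ \big(1+ta(cU_++dU_-)\big)\big(1+tb(cV_++dV_-)\big).$$

The two inner brackets are $cX_1$ and $cZ_2$ when $c=d$, and $cX_2$ and $cZ_1$ when $c\ne d$. So the two factors are positive definite and commute, which gives $(ab|cde)$.

Since $U_+U_-=U_-U_+=0$, we have $\rho_{acde}\propto(1+tacU_+)(1+tadU_-)$ with commuting factors. This gives $(cd|ae)$, and $(cd|be)$ follows in the same way. The marginal $\rho_{cde}$ is maximally mixed, so $(cd|e)$ holds as well.

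Up to an additive constant,

$$\log\rho=\operatorname{artanh}(t)\,\big[c\,(aU_++bV_+)+d\,(aU_-+bV_-)\big].$$

If $(cd|abe)$ held, $\log\rho$ would be a sum of commuting operators on $abce$ and $abde$. They would still commute after subtracting their normalized partial traces over $c$ and over $d$, respectively. Hence the two displayed summands would commute. However,

$$[\,aU_++bV_+,\ aU_-+bV_-\,]=\tfrac12\,ab\,\big([X_2,Z_2]-[X_1,Z_1]\big)\ne0.$$

Thus $(cd|abe)$ fails, and no distribution has the CI structure of $\rho$.

## Conclusions

For at most four finite-dimensional systems, quantum states have no CI structures beyond the classical ones, whether or not positivity is assumed. In particular, the rules of [22] form a complete inference system for states of four systems. Five is the smallest number of systems on which the two theories differ.

These results concern exact independence. They do not decide whether the unconditional Zhang–Yeung inequality holds for four quantum systems, because Lemmas 1 and 2 require the conditional mutual informations to vanish. We have also not treated infinite-dimensional systems.
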